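# Approximating Normal Cones at Degenerate Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a set $S=\{x \mid g_i(x)\le 0,\ i=1,\dots,N\}$ whose constraints are known only through function values. Davis and Hare approximated its normal cone with error $O(\varepsilon)$, using a simplex of size $\varepsilon$, under the linear independence constraint qualification. We improve this result in two ways.

For constraints with Lipschitz gradients, we obtain the same order of error from the same $n+1$ points whenever the active gradients generate the normal cone. For real analytic constraints, we need no constraint qualification and no regularity of $S$. From $\binom{n+d}{n}$ points of the simplex we recover the limiting normal cone with error at most $(C\varepsilon)^{d-m}$, for all large $d$ and small $\varepsilon$. The constants and thresholds depend on the constraints, but the method does not use them. In the analytic case, values with error $\sigma$ therefore determine the normal cone to accuracy $\sigma^{1-o(1)}$, under any evaluation budget that tends to infinity as $\sigma\downarrow0$.

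We also prove that, in this last statement, the budget cannot be bounded, the exponent cannot be raised, and "analytic" cannot be weakened to $C^\infty$. The analytic method is finite, but is not claimed to be efficient.

**Keywords:** normal cone, constraint qualification, simplex gradient, oracle, Łojasiewicz inequality, semialgebraic map

**AMS Classification** Primary: 49J52, 65K10; Secondary: 32B20, 90C56

## 1 Introduction

First order optimality conditions are expressed through the normal cone to the feasible set. A constraint qualification allows this cone to be read off from the gradients of the constraints. Without one, the cone may be nonconvex, may depend on derivatives of high order, and may jump under arbitrarily small changes in the constraints. We ask whether it can still be recovered from function values.

**Definition 1.1 (normal cone)** Let $S\subseteq\mathbb R^n$ be closed, and let $P_S(y)$ be the set of points of $S$ nearest to $y$. A *proximal normal* to $S$ at $x$ is a vector $\lambda(y-x)$ with $\lambda\ge0$ and $x\in P_S(y)$. The *(limiting) normal cone* $N_S(\bar x)$ consists of all limits of proximal normals at points $x_j\to\bar x$.

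Throughout, $g=(g_1,\dots,g_N):\mathbb R^n\to\mathbb R^N$ is continuous and
$$S=\{x\mid g_i(x)\le0,\ i=1,\dots,N\}.$$
We translate the point of interest $\bar x\in S$ to the origin and write $\mathcal N=N_S(0)$.

Hare and Lewis [HL05] estimated normal cones to regular sets from nearby points known to lie inside or outside the set. Davis and Hare [DH13] used the values of the $g_i$. Their main result (Theorems 2.7 and 2.8 of the 2012 preprint) assumes the linear independence constraint qualification (LICQ). It states that the convex cone generated by the active simplex gradients is within $O(\varepsilon)$ of $\mathcal N$. Their proof also works under the Mangasarian–Fromovitz qualification. Beyond that the method can fail, as they show with the set $\{x\mid 1\le x_1,\ |x|\le1\}$. We know of no later work that covers such degenerate systems.

In Section 2 we keep their smoothness assumption, sample points and order of accuracy. We replace LICQ by the sole requirement that the active gradients generate $\mathcal N$ (Theorem 2.5). Section 3 contains the main result, Theorem 3.11, which treats every system of analytic constraints at every feasible point. Section 4 gives the three impossibility results mentioned in the abstract.

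Several ideas in Section 3 come from other fields. Chazal, Cohen-Steiner and Lieutier [CCL09] showed that normals are stable under perturbation of a set when they are observed from a positive distance. Lemma 3.3 is an estimate of that kind. Ferrarotti, Fortuna and Wilson used Taylor truncation to approximate semianalytic sets [FFW15], and to approximate tangent spaces near isolated singularities [FFW19]. Stabilizing an ill-posed problem by projecting the data onto the most degenerate nearby stratum goes back to Kahan [Kah72]; see also Zeng [Zen21]. Our final selection step resembles Lepskii's method [Lep90]. The generic Lipschitz continuity theorem of Daniilidis and Pang [DP11] is an essential input.

### 1.1 Sample Sets and Distances Between Cones

Let $B_r$ be the closed ball of radius $r$ about the origin. Cones contain $0$ and need not be convex. We write $\operatorname{cone}X$ and $\operatorname{pos}X$ for the smallest cone and the smallest convex cone containing $X$. Both equal $\{0\}$ when $X=\emptyset$.

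**Definition 1.2 (distance between cones)** For closed cones $K,K'$, set
$$e(K,K')=\max_{v\in K\cap B_1}\operatorname{dist}(v,K'),\qquad \vartheta(K,K')=\max\{e(K,K'),e(K',K)\}.$$

A point of a cone nearest to $v$ has norm at most $|v|$. Hence $e$ satisfies the triangle inequality, and $\vartheta$ is the Hausdorff distance between $K\cap B_1$ and $K'\cap B_1$. The two bounds of [DH13, Thm 2.7] together amount to a bound on $\vartheta$.

Fix a simplex $Y=\{0,y_1,\dots,y_n\}$, so that $V=[y_1,\dots,y_n]$ is invertible. All constants may depend on $Y$.

**Definition 1.3 (sample set and admissible data)** For $0<\varepsilon<1$ and an integer $d\ge1$, let
$$Y_{\varepsilon,d}=\{(\varepsilon/d)V\alpha\mid \alpha\in\mathbb Z_{\ge0}^n,\ \alpha_1+\dots+\alpha_n\le d\}.$$
*Admissible data* on $Y_{\varepsilon,d}$ are numbers $\tilde g_i(y)$ with $|\tilde g_i(y)-g_i(y)|\le\varepsilon^{d+1}$ for all $i$ and all $y\in Y_{\varepsilon,d}$.

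The set $Y_{\varepsilon,d}$ consists of $\binom{n+d}{n}$ points of $\operatorname{conv}(\varepsilon Y)$, and $Y_{\varepsilon,1}=\varepsilon Y$ is the sample set of [DH13]. One *evaluation* returns all $N$ values at one point. Exact values are always admissible. Finally, put
$$G(x)=\max\{0,g_1(x),\dots,g_N(x)\}.$$

## 2 Smooth Constraints

In this section each $g_i$ has a Lipschitz gradient near $0$. Set
$$a_i=\nabla g_i(0),\qquad A=\{i\mid g_i(0)=0\},\qquad K=\operatorname{pos}\{a_i\}_{i\in A}.$$
We will approximate $K$ with no assumption on the vectors $a_i$. The following known fact (see [HJO02]) shows that $K=\mathcal N$ holds well beyond LICQ. We include its short proof.

**Proposition 2.1 (error bounds and the normal cone)** If $\operatorname{dist}(x,S)\le c\,G(x)$ near $0$, then $\mathcal N=K$.

**Proof:** Let $v$ be a proximal normal at a point $x\in S$ near $0$, and let $Q(x)=\operatorname{conv}(\{0\}\cup\{\nabla g_i(x)\}_{i\in A})$. Suppose $\langle w,u\rangle\le1$ for all $w\in Q(x)$. Then $G(x+tu)\le t+o(t)$, so some $x_t\in S$ lies within $ct+o(t)$ of $x+tu$. The proximal inequality $\langle v,x_t-x\rangle\le O(t^2)$ gives $\langle v,u\rangle\le c|v|$. By the bipolar theorem, $v\in c|v|Q(x)$. Taking limits yields $\mathcal N\subseteq K$.

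Conversely, $\langle a_i,x\rangle\le O(|x|^2)$ for $i\in A$ and $x\in S$ near $0$. So every element of $K$ is a proximal normal at $0$. $\square$

Given admissible data on $Y_{\varepsilon,1}$, the simplex gradients are
$$b_i=\varepsilon^{-1}V^{-T}\big(\tilde g_i(\varepsilon y_j)-\tilde g_i(0)\big)_{j=1}^n .$$
Each difference equals $\varepsilon\langle a_i,y_j\rangle+O(\varepsilon^2)$, so
$$\delta:=\max_i|b_i-a_i|=O(\varepsilon).\tag{1}$$
All $O(\cdot)$ bounds in this section are uniform over admissible data. Despite (1), the cone generated by the $b_i$ need not approach $K$.

**Example 2.2** Let $g_1=x_1+x_2$ and $g_2=-(x_1+x_2)(1+x_1)$. Proposition 2.1 applies, and $\mathcal N=K=\mathbb R(1,1)$. With the standard simplex and exact data, $b_1+b_2=(-\varepsilon,0)$. Thus $\vartheta(\operatorname{pos}\{b_1,b_2\},\mathcal N)\ge1/\sqrt2$ for every $\varepsilon$.

The remedy is to estimate the largest subspace of $K$ separately.

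**Definition 2.3 (corrected simplex gradient cone)**

1. Let $A_\varepsilon=\{i\mid\tilde g_i(0)\ge-\varepsilon\}$.
2. Let $I_\varepsilon$ be the set of $i\in A_\varepsilon$ for which
$$\min\Big\{\Big|b_i+\sum_{j\in A_\varepsilon}\lambda_jb_j\Big| \;:\; 0\le\lambda_j\le\varepsilon^{-1/2}\Big\}\le\varepsilon^{1/2}.$$
3. Let $L_\varepsilon$ be the span of the left singular vectors of $[b_i]_{i\in I_\varepsilon}$ whose singular values exceed $\varepsilon^{1/2}$.
4. Set $K_\varepsilon=L_\varepsilon+\operatorname{pos}\{b_i\}_{i\in A_\varepsilon\setminus I_\varepsilon}$.

This takes at most $N$ box-constrained least squares problems and one singular value decomposition.

**Lemma 2.4** Let $L=K\cap(-K)$ and $I=\{i\in A\mid -a_i\in K\}$. For small $\varepsilon$ we have $A_\varepsilon=A$, $I_\varepsilon=I$ and $\vartheta(L_\varepsilon,L)=O(\varepsilon)$. Moreover, $L$ is disjoint from $\operatorname{conv}\{a_i\}_{i\in A\setminus I}$.

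**Proof:** Suppose $v=\sum_{j\in A}\lambda_ja_j\in L$ with $\lambda\ge0$. Then $-\lambda_ia_i=-v+\sum_{j\ne i}\lambda_ja_j\in K$, so $\lambda_i=0$ for $i\notin I$. This proves the last claim. Since $a_i\in L$ for $i\in I$, it also shows that $L=\operatorname{span}\{a_i\}_{i\in I}$.

The equality $A_\varepsilon=A$ follows from $|\tilde g_i(0)-g_i(0)|\le\varepsilon^2$. If $i\in I$, fix $\lambda\ge0$ with $a_i+\sum_j\lambda_ja_j=0$. For small $\varepsilon$ this $\lambda$ is feasible in step 2 and has residual $O(\varepsilon)$, so $i\in I_\varepsilon$. If $i\in A\setminus I$, every feasible $\lambda$ has residual at least
$$\operatorname{dist}(-a_i,K)-\delta(1+N\varepsilon^{-1/2}).$$
This has a positive limit, so $i\notin I_\varepsilon$ for small $\varepsilon$.

If $I=\emptyset$, then $L_\varepsilon=L=\{0\}$. Otherwise let $M=[a_i]_{i\in I}$ and $\tilde M=[b_i]_{i\in I}$. Corresponding singular values of these matrices differ by at most $\|\tilde M-M\|\le\sqrt N\delta$. For small $\varepsilon$, step 3 therefore keeps exactly $\operatorname{rank}M$ of them, and those discarded are at most $\sqrt N\delta$. This settles the case $M=0$.

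If $M\ne0$, let $s$ be its least positive singular value. The truncated matrix $\hat M$ has range $L_\varepsilon$, has least positive singular value at least $s/2$, and satisfies $\|\hat M-M\|\le2\sqrt N\delta$. A unit vector in either range is the image of a vector of norm at most $2/s$. Applying the other matrix to that vector gives $\vartheta(L_\varepsilon,L)\le4\sqrt N\delta/s$. $\square$

**Theorem 2.5 (simplex gradient bound without LICQ)** Suppose each $g_i$ has a Lipschitz gradient near $0$. There are $C,\varepsilon_0>0$, depending on $g$ and $Y$, such that
$$\vartheta(K_\varepsilon,K)\le C\varepsilon$$
for all $0<\varepsilon\le\varepsilon_0$ and all admissible data on $Y_{\varepsilon,1}$. Consequently $K_\varepsilon\to N_S(0)$ if and only if $N_S(0)=K$, and in that case the error is at most $C\varepsilon$.

**Proof:** We have $K=L+\operatorname{pos}\{a_i\}_{i\in A\setminus I}$. If $A=I$, Lemma 2.4 finishes the proof. Otherwise it shows that the distance $\mu$ between $L$ and $\operatorname{conv}\{a_i\}_{i\in A\setminus I}$ is positive. Put $\beta=\vartheta(L_\varepsilon,L)$, and let $R$ bound all $|a_i|$ and $|b_i|$ for small $\varepsilon$.

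Take $b\in\operatorname{conv}\{b_i\}_{i\in A\setminus I}$. Its projection onto $L_\varepsilon$ has norm at most $R$, so it lies within $R\beta$ of $L$. Hence, for small $\varepsilon$,
$$\operatorname{dist}(b,L_\varepsilon)\ge\mu-\delta-R\beta\ge\mu/2 .$$

Now let $v=l+\sum_{i\in A\setminus I}\lambda_ib_i$ with $l\in L_\varepsilon$, $\lambda\ge0$ and $|v|\le1$. The last bound gives $\sum_i\lambda_i\le2/\mu$, and so $|l|\le1+2R/\mu$. Replacing $l$ by its projection onto $L$ and each $b_i$ by $a_i$, we obtain
$$\operatorname{dist}(v,K)\le(1+2R/\mu)\beta+2\delta/\mu=O(\varepsilon).$$
The same argument with $(L,a_i)$ and $(L_\varepsilon,b_i)$ exchanged bounds $e(K,K_\varepsilon)$. $\square$

Under LICQ we have $I=\emptyset$. For exact data and small $\varepsilon$, the cone $K_\varepsilon$ is then the cone of Davis and Hare, so Theorem 2.5 contains their $O(\varepsilon)$ bound and their convergence theorem.

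## 3 Analytic Constraints

We now allow $\mathcal N\ne K$. In this section each $g_i$ is real analytic near $0$, and nothing is assumed about the gradients or about the regularity of $S$.

We first construct a coarse approximation of $\mathcal N$. We then show that $\mathcal N$ is given by one of countably many semialgebraic formulas in the Taylor coefficients of $g$, each of which can be evaluated stably. The coarse approximation is used to select a correct formula.

We call a set or function *definable* if it is globally subanalytic. Semialgebraic sets are definable, and so is $S\cap B_\rho$ for small $\rho$. Both the semialgebraic and the definable sets are closed under first-order constructions, such as closures, distances, suprema and outer limits [DM96]. We need three published results.

**Proposition 3.1 (tools from tame geometry)**

1. There is an integer $\ell\ge1$ such that $\operatorname{dist}(x,S)^\ell\le G(x)$ near $0$.
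2. A definable function $f:(0,\rho)\to\mathbb R$ either vanishes near $0$ or satisfies $f(r)\sim cr^q$ as $r\downarrow0$, for some $c\ne0$ and $q\in\mathbb Q$.
3. Let $Z$ be a nonempty semialgebraic set, and let $F:Z\rightrightarrows B_1$ have a semialgebraic graph and nonempty closed values. Then $F$ is locally Lipschitz relative to $Z$, in the Hausdorff distance, at all points outside a set of dimension less than $\dim Z$.

**Proof:** Part 1 is the Łojasiewicz inequality [BM88, Thm 6.4]. Its multiplicative constant is removed by increasing $\ell$ and shrinking the neighbourhood. For part 2 see [DM96]. Part 3 is the main theorem of [DP11] (§4.3 of the arXiv version). $\square$

### 3.1 A Coarse Approximation

**Definition 3.2 (normals seen from a distance)** For a closed set $T\ni0$ and $r,t>0$, let
$$W(T;r,t)=\operatorname{cone}\{y-z\mid y\in B_r,\ z\in P_T(y),\ |y-z|\ge t\}.$$

The generating set is compact and omits $0$, so this cone is closed. It grows as $t$ decreases. Since $0\in T$, every $z\in P_T(y)$ satisfies $|y-z|\le|y|$ and $|z|\le2|y|$.

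**Lemma 3.3** Let $T,T'$ be closed sets containing $0$ whose distance functions differ by at most $\eta\le t/4$ on $B_{2r}$. Then
$$e\big(W(T;r,t),\,W(T';2r,t/4)\big)\le6\sqrt{\eta/t}.$$

**Proof:** A unit vector of the first cone has the form $v=(y-z)/s$, where $y\in B_r$, $z\in P_T(y)$ and $s=|y-z|\ge t$. The midpoint $y'=(y+z)/2$ lies in $B_{2r}$ and has distance $s/2$ from $T$.

Choose $z'\in P_{T'}(y')$ and put $s'=|y'-z'|$. Then $|s'-s/2|\le\eta$, so $s'\ge t/4$ and $v'=(y'-z')/s'$ belongs to $W(T';2r,t/4)$. Since $|y-z'|\ge\operatorname{dist}(y,T')\ge s-\eta$,
$$(s-\eta)^2\le\Big|\frac s2v+s'v'\Big|^2=\Big(\frac s2+s'\Big)^2-\frac{ss'}2|v-v'|^2\le(s+\eta)^2-\frac{ss'}2|v-v'|^2 .$$
Thus $|v-v'|^2\le8\eta/s'\le32\eta/t$. $\square$

**Lemma 3.4** There are $\gamma,r_1\in(0,1)$ and an integer $a\ge1$ such that
$$\vartheta(W(S;r,t),\mathcal N)\le r^\gamma\qquad\text{whenever }0<r\le r_1,\ 0<t\le r^a .$$

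**Proof:** For small $r$ these cones depend only on $S\cap B_\rho$, so all the objects below are definable. Let $U_r$ be the closure of $\bigcup_{t>0}W(S;r,t)$.

Each element of $U_r$ is a limit of proximal normals at points of $B_{2r}$. By Definition 1.1 and compactness of $B_1$, it follows that $e(U_r,\mathcal N)\to0$ as $r\downarrow0$. Proposition 3.1(2) then gives $\gamma\in(0,1)$ with $e(U_r,\mathcal N)\le r^\gamma$ for small $r$. This bounds $e(W(S;r,t),\mathcal N)$ for every $t$.

If $v\ne0$ is a proximal normal at $x$ and $|x|<r$, then $x\in P_S(x+sv)$ and $x+sv\in B_r$ for small $s>0$. Hence $\mathcal N\subseteq U_r$. The functions $\operatorname{dist}(\cdot,W(S;r,t))$ therefore decrease to zero on $\mathcal N\cap B_1$ as $t\downarrow0$, and the convergence is uniform by Dini's theorem. So the definable function
$$\tau(r)=\sup\{t\in(0,r]\mid e(\mathcal N,W(S;r,t))\le r\}$$
is positive. By Proposition 3.1(2), there is an integer $a\ge1$ with $\tau(r)>r^a$ for small $r$. Monotonicity in $t$ gives $e(\mathcal N,W(S;r,t))\le r\le r^\gamma$ for $t\le r^a$. $\square$

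A perturbation of $g$ can destroy parts of the feasible set, so we relax the perturbed constraints. For continuous $p:\mathbb R^n\to\mathbb R^N$, an integer $k\ge2$ and $0<r<1$, define
$$T_k(p,r)=\{0\}\cup\{x\mid p_i(x)\le r^{k^2}\text{ for all }i\},\qquad W_k(p,r)=W\big(T_k(p,r);\,r,\,r^k\big).$$

**Proposition 3.5 (coarse bound)** There are $k_0\ge2$ and $\gamma_0,r_0\in(0,1)$ with the following property. If $k\ge k_0$, $0<r\le r_0$, and $|p_i-g_i|\le r^{k^2}$ on $B_{4r}$ for all $i$, then
$$\vartheta(W_k(p,r),\mathcal N)\le r^{\gamma_0}.$$

**Proof:** Let $k_0=\max\{a+1,2\ell\}$, and put $T=T_k(p,r)$, $t=r^k$ and $\eta=2r^{2k}$. Every smallness requirement on $r$ below is independent of $k$ and $p$.

We have $S\cap B_{4r}\subseteq T$. Conversely, each $z\in T\cap B_{4r}$ satisfies $G(z)\le2r^{k^2}$, so Proposition 3.1(1) gives
$$\operatorname{dist}(z,S)\le(2r^{k^2})^{1/\ell}\le\eta .$$
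The points of $S$ or $T$ nearest to a point of $B_{2r}$ lie in $B_{4r}$. Hence the distance functions of $S$ and $T$ differ by at most $\eta$ on $B_{2r}$.

Since $\eta/t\le2r^2$, for small $r$ we may apply Lemma 3.3 in both directions:
$$e\big(W_k(p,r),W(S;2r,t/4)\big)\le9r,\qquad e\big(W(S;r/2,4t),W_k(p,r)\big)\le9r .$$
Since $t\le r^{a+1}$, for small $r$ we also have $t/4\le(2r)^a$ and $4t\le(r/2)^a$. Lemma 3.4 and the triangle inequality give
$$\vartheta(W_k(p,r),\mathcal N)\le9r+(2r)^\gamma .$$
This is at most $r^{\gamma/2}$ for small $r$. $\square$

### 3.2 Formulas for the Normal Cone

Let $\mathcal P_k$ be the space of $N$-tuples of polynomials on $\mathbb R^n$ of degree at most $k^2$, with the Euclidean norm on coefficients. Let $J_kf\in\mathcal P_k$ be the Taylor polynomial of $f$ at $0$ of degree $k^2$. For $q\in\mathcal P_k$ define
$$\Phi_1(q)=\operatorname{pos}\{\nabla q_i(0)\mid q_i(0)=0\},\qquad \Phi_k(q)=\limsup_{r\downarrow0}W_k(q,r)\quad(k\ge2),$$
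where $\limsup$ is the outer limit of sets. Each $\Phi_k$ has a semialgebraic graph, and its values are closed cones. These maps do not depend on $g$.

**Corollary 3.6** For every $k\ge k_0$ we have $\Phi_k(J_kg)=\mathcal N$.

**Proof:** For fixed $k$, the Taylor remainder on $B_{4r}$ is $O(r^{k^2+1})$. So Proposition 3.5 applies to $p=J_kg$ for all small $r$. $\square$

Two difficulties remain: the maps $\Phi_k$ need not be continuous, and $k_0$ is unknown. We deal with continuity first.

Set $Z_k^0=\mathcal P_k$. Let $Z_k^{j+1}$ consist of the points of $Z_k^j$ that have no neighbourhood in $Z_k^j$ on which $\Phi_k$ is Lipschitz with respect to $\vartheta$. By induction, these sets are closed and semialgebraic. Proposition 3.1(3), applied to $\Phi_k(\cdot)\cap B_1$ on $Z_k^j$, shows that their dimensions strictly decrease. Thus only finitely many are nonempty.

**Definition 3.7 (projection with tolerance)** Given $q\in\mathcal P_k$ and $\varepsilon>0$, take the largest $j$ with $\operatorname{dist}(q,Z_k^j)\le\varepsilon$. Let $\pi_{k,\varepsilon}(q)$ be the point of $Z_k^j$ nearest to $q$, with ties broken lexicographically.

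**Lemma 3.8** For every $k$ and every $\bar q\in\mathcal P_k$ there are $\Lambda\ge1$ and $\bar\varepsilon>0$ such that
$$|q-\bar q|\le\varepsilon\le\bar\varepsilon\quad\Longrightarrow\quad\vartheta\big(\Phi_k(\pi_{k,\varepsilon}(q)),\Phi_k(\bar q)\big)\le\Lambda|q-\bar q| .$$

**Proof:** Take $j$ with $\bar q\in Z_k^j\setminus Z_k^{j+1}$. Choose $\bar\varepsilon$ so that $\operatorname{dist}(\bar q,Z_k^{j+1})>2\bar\varepsilon$ and $\Phi_k$ is Lipschitz on the part of $Z_k^j$ within $2\bar\varepsilon$ of $\bar q$. (The distance to the empty set is $+\infty$.) Then
$$\operatorname{dist}(q,Z_k^j)\le|q-\bar q|\le\varepsilon<\operatorname{dist}(q,Z_k^{j+1}),$$
so Definition 3.7 selects the index $j$. Therefore $\pi_{k,\varepsilon}(q)\in Z_k^j$ and $|\pi_{k,\varepsilon}(q)-\bar q|\le2|q-\bar q|$. The Lipschitz property finishes the proof. $\square$

### 3.3 Approximation from Function Values

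We obtain Taylor coefficients by interpolation. The next estimate is of a standard kind, but we need its dependence on $d$.

**Lemma 3.9 (interpolation error)** Data on $Y_{\varepsilon,d}$ have a unique interpolant $p=(p_1,\dots,p_N)$ of degree at most $d$. There are $C_1\ge1$ and $\varepsilon_1>0$ such that the following hold for all $d\ge1$, all $\varepsilon\le\varepsilon_1$ and all admissible data.

1. We have $|p_i-g_i|\le(C_1\varepsilon)^{d+1}$ on $B_\varepsilon$.
2. Corresponding Taylor coefficients of $p_i$ and $g_i$ of degree $j\le d$ differ by at most $(C_1\varepsilon)^{d+1}\varepsilon^{-j}$.

**Proof:** For $z\in\mathbb C^n$ put $(w_1,\dots,w_n)=\varepsilon^{-1}V^{-1}z$ and $w_0=1-\sum_{j\ge1}w_j$. For the node indexed by $\alpha$, put $\alpha_0=d-\sum_{j\ge1}\alpha_j$ and
$$\psi_\alpha(z)=\prod_{j=0}^n\binom{dw_j}{\alpha_j}.$$
This polynomial has degree $d$, equals $1$ at that node, and vanishes at the others. The number of nodes is the dimension of the space of polynomials of degree at most $d$. This proves existence and uniqueness.

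Let $\mathbb D_s=\{z\in\mathbb C^n\mid\max_j|z_j|\le s\}$. On $\mathbb D_\varepsilon$ we have $|w_j|\le R$ for an integer $R\ge1$ depending only on $Y$. Hence
$$\Big|\binom{dw_j}{\alpha_j}\Big|\le\binom{dR+\alpha_j-1}{\alpha_j}\le2^{dR+\alpha_j},\qquad\sum_\alpha|\psi_\alpha|\le2^{n+d}\,2^{(n+1)Rd+d}.\tag{2}$$

Each $g_i$ extends holomorphically to a neighbourhood of some $\mathbb D_\rho$, with $|g_i|\le M$ on $\mathbb D_\rho$. Let $h_i$ be its Taylor polynomial of degree $d$. Cauchy's estimates on complex lines through $0$ give
$$|g_i-h_i|\le2M(s/\rho)^{d+1}\quad\text{on }\mathbb D_s,\ \text{for }s\le\rho/2.\tag{3}$$
Take $s=\varepsilon\max\{1,|y_1|,\dots,|y_n|\}$, so that $\mathbb D_s$ contains $\mathbb D_\varepsilon$ and all the nodes.

The polynomial $p_i-h_i$ interpolates values of size at most $\varepsilon^{d+1}+2M(s/\rho)^{d+1}$. By (2) and (3), $|p_i-g_i|\le(C_1\varepsilon)^{d+1}$ on $\mathbb D_\varepsilon$, with $C_1$ independent of $d$ and $\varepsilon$. This gives part 1. Cauchy's estimates on $\mathbb D_\varepsilon$ give part 2. $\square$

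We can now state the method. It uses only $Y$, $\varepsilon$, $d$ and the data.

**Definition 3.10 (approximate normal cone)** Let $d\ge16$ and $k_d=\lfloor(d/2)^{1/3}\rfloor$. Let $p$ interpolate the data on $Y_{\varepsilon,d}$.

1. Form the coarse cone $E=W_{k_d}(p,\varepsilon^{k_d})$.
2. Form the candidates $E_k=\Phi_k(\pi_{k,\varepsilon}(J_kp))$ for $k=1,\dots,k_d$.
3. Let $\mathcal N_{\varepsilon,d}$ be the first candidate with $\vartheta(E_k,E)\le2\varepsilon$. If there is none, let $\mathcal N_{\varepsilon,d}=E$.

For fixed $d$ and $Y$ every step is semialgebraic in $\varepsilon$ and the data. A description of $\mathcal N_{\varepsilon,d}$ can therefore be computed by quantifier elimination.

**Theorem 3.11 (error bound without constraint qualification)** Let $g_1,\dots,g_N$ be real analytic near $0\in S$. There are constants $C\ge1$, $m\ge0$, $d_0$ and $\varepsilon_0>0$, depending only on $g$ and $Y$, such that
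$$\vartheta\big(\mathcal N_{\varepsilon,d},N_S(0)\big)\le(C\varepsilon)^{d-m}$$
for all $d\ge d_0$, all $0<\varepsilon\le\varepsilon_0$ and all admissible data on $Y_{\varepsilon,d}$. If the active gradients generate the normal cone, that is, if $N_S(0)=K$, then one can take $m=0$.

**Proof:** By Corollary 3.6 there is a least $k_*\ge1$ with $\Phi_{k_*}(J_{k_*}g)=\mathcal N$, and $k_*\le k_0$. Set $m=k_*^2-1$. Since $\Phi_1(J_1g)=K$, we have $m=0$ when $\mathcal N=K$.

Choose $d_0\ge\max\{16,m+2\}$ so that $k_d\ge\max\{k_0,1/\gamma_0\}$ for all $d\ge d_0$. We impose finitely many upper bounds on $\varepsilon$ below, none of which depends on $d$. The first is $\varepsilon\le\varepsilon_1$.

*Part I: the coarse cone.* Require $\varepsilon\le\min\{1/4,r_0,C_1^{-2}\}$, and put $r=\varepsilon^{k_d}$. Then $r\le r_0$ and $4r\le\varepsilon$. By Lemma 3.9(1), on $B_{4r}$ we have
$$|p_i-g_i|\le(C_1\varepsilon)^{d+1}\le\varepsilon^{d/2}\le\varepsilon^{k_d^3}=r^{k_d^2}.$$
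Proposition 3.5 gives
$$\vartheta(E,\mathcal N)\le\varepsilon^{k_d\gamma_0}\le\varepsilon.\tag{4}$$

*Part II: the candidates.* By Lemma 3.9(2) there is $c\ge1$, depending only on $\dim\mathcal P_{k_*}$, such that
$$|J_kp-J_kg|\le c\,C_1^{d+1}\varepsilon^{d-m}\qquad(1\le k\le k_*).$$
Choose $\Lambda$ and $\bar\varepsilon$ that serve in Lemma 3.8 for all of the finitely many points $J_1g,\dots,J_{k_*}g$. Set $C=\Lambda c\,C_1^{m+2}$ and require $\varepsilon\le\min\{\bar\varepsilon,C^{-2}\}$. Since $(m+2)(d-m)\ge d+1$ and $d-m\ge2$,
$$\Lambda|J_kp-J_kg|\le(C\varepsilon)^{d-m}\le(C\varepsilon)^2\le\varepsilon .$$
Lemma 3.8 therefore applies and gives
$$\vartheta\big(E_k,\Phi_k(J_kg)\big)\le(C\varepsilon)^{d-m}\le\varepsilon\qquad(1\le k\le k_*).\tag{5}$$

*Part III: the selection.* For $k<k_*$, the fixed number $\vartheta(\Phi_k(J_kg),\mathcal N)$ is positive. Require $4\varepsilon$ to be smaller than each of these numbers. By (4) and (5), $\vartheta(E_k,E)>2\varepsilon$ for $k<k_*$, while $\vartheta(E_{k_*},E)\le2\varepsilon$. Hence $\mathcal N_{\varepsilon,d}=E_{k_*}$, and (5) is the required bound. $\square$

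For each analytic system, a fixed finite number of evaluations thus gives any prescribed order of accuracy in $\varepsilon$. The theorem covers the set $\{x\mid1\le x_1,\ |x|\le1\}$ at $(1,0,\dots,0)$, on which the method of [DH13] fails. It also covers cusps, complementarity constraints, and finite intersections of analytically constrained sets without any non-degeneracy condition.

Letting $d$ grow gives a single schedule that works for all analytic systems.

**Corollary 3.12 (nearly linear accuracy in the oracle error)** Suppose the oracle returns values with error at most $\sigma$, and let $b(\sigma)\to\infty$ as $\sigma\downarrow0$. There are choices $d(\sigma)\to\infty$ and $\varepsilon(\sigma)\to0$, independent of $g$, that use at most $b(\sigma)$ evaluations and give
$$\vartheta\big(\mathcal N_{\varepsilon(\sigma),d(\sigma)},N_S(0)\big)\le\sigma^{1-o(1)}\qquad(\sigma\downarrow0)$$
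for every $g$ that is analytic near $0\in S$. The $o(1)$ term depends on $g$, but not on the oracle errors.

**Proof:** For small $\sigma$, take the largest $d$ with $\binom{n+d}n\le b(\sigma)$ and $d\le\sqrt{\log(1/\sigma)}$. Set $\varepsilon=\sigma^{1/(d+1)}$. Then $d\to\infty$, $\varepsilon\to0$, and the data are admissible. The bound of Theorem 3.11 equals $\sigma^\theta$, where
$$\theta=\frac{d-m}{d+1}\Big(1-\frac{\log C}{\log(1/\varepsilon)}\Big)\to1.\qquad\square$$

## 4 Limits of Approximation

We show that three features of Corollary 3.12 cannot be improved, even for a single constraint. A *rule* is a deterministic procedure that evaluates $g$ at finitely many points, possibly chosen adaptively, and returns a closed cone. It is *measurable* if its queries and output are Borel functions of the preceding answers.

### 4.1 The Budget Must Be Unbounded

The following proof uses a Gaussian conditioning argument familiar from information-based complexity [TWW88].

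**Theorem 4.1** Let $(R_\nu)$ be a sequence of measurable rules on $\mathbb R^2$, each using at most $M$ exact evaluations. There is a polynomial $g$ with $g(0)=0$ for which the outputs do not converge to $N_S(0)$.

**Proof:** Fix an even integer $D>M$. For $c\in\mathbb R^D$ let
$$g_c(x)=x_2^D+\sum_{j=0}^{D-1}c_jx_1^{D-j}x_2^j .$$
For $c$ in a nonempty open set $U$, we have $g_c=\prod_{j=1}^D(x_2-s_jx_1)$ with distinct real $s_j$. Let $\mathcal N(c)$ be the corresponding normal cone at $0$.

At nonzero points of the line $x_2=s_jx_1$, the gradient is a nonzero multiple of $(-s_j,1)$, and it changes sign under $x\mapsto-x$. The feasible set contains two distinct lines through $0$, so its only proximal normal at $0$ is zero. Hence
$$\mathcal N(c)=\bigcup_{j=1}^D\mathbb R(-s_j,1).$$
This is a continuous and injective function of $c\in U$. Fix a closed ball $Q\subset U$ of positive radius. By compactness,
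$$\omega(\eta)=\sup\{|c-c'|\;:\;c,c'\in Q,\ \vartheta(\mathcal N(c),\mathcal N(c'))\le2\eta\}\to0\quad\text{as }\eta\downarrow0 .$$

Let $c$ be a standard Gaussian vector, and run $R_\nu$ on $g_c$. Each evaluation reveals an affine function of $c$ that is determined by the earlier answers. By induction, the conditional law of $c$ given all the answers is Gaussian with identity covariance on an affine subspace of dimension at least $D-M\ge1$.

Given the answers, the output is fixed. The points $c\in Q$ for which it has error at most $\eta$ form a set of diameter at most $\omega(\eta)$. Projecting onto a line in the affine subspace shows that this set has conditional probability at most $\omega(\eta)$. Thus, for every $\nu$,
$$\mathbb P\big(c\in Q\text{ and }R_\nu\text{ has error at most }\eta\big)\le\omega(\eta).$$
If the outputs converged to $\mathcal N(c)$ for every $c\in Q$, the left side would tend to $\mathbb P(c\in Q)>0$. For small $\eta$ this is a contradiction. $\square$

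### 4.2 The Exponent Is Optimal

**Theorem 4.2** For each $\sigma\in(0,1]$, let $R_\sigma$ be a rule on $\mathbb R^2$ whose queries lie in $B_1$. For a unit vector $a$, let $\operatorname{err}_\sigma(a)$ be its worst error on $g(x)=\langle a,x\rangle$, over all oracle errors of size at most $\sigma$. Then for some $a$,
$$\limsup_{\sigma\downarrow0}\operatorname{err}_\sigma(a)/\sigma\ge1/4 .$$

**Proof:** Otherwise each $a$ has an integer $j$ such that $\operatorname{err}_\sigma(a)\le\sigma/4$ for all $\sigma\le1/j$. Infinitely many $a$ share the same $j$. Among them are $a\ne a'$ with $\sigma:=|a-a'|\le1/j$.

The exact values of $\langle a,\cdot\rangle$ on $B_1$ are valid oracle answers for both $a$ and $a'$. So one output is within $\sigma/4$ of both normal cones $\mathbb R_+a$ and $\mathbb R_+a'$. But the distance between these rays is $\sigma\sqrt{1-\sigma^2/4}>\sigma/2$. $\square$

### 4.3 Smoothness Is Not Enough

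**Theorem 4.3** For every sequence $(R_\nu)$ of rules on $\mathbb R$ using exact values, there is $g\in C^\infty(\mathbb R)$ with $g(0)=0$ for which the outputs do not converge to $N_S(0)$.

**Proof:** Suppose the outputs always converge to the correct cone. Starting from $f_0=0$, we construct functions $f_j$, each a sum of $j$ nonnegative smooth bumps with disjoint compact supports in $(0,\infty)$.

The normal cone at $0$ for $f_j$ is $\{0\}$, and every other closed cone has distance $1$ from it. So some $R_{\nu_j}$ returns $\{0\}$ on $f_j$, with $\nu_j$ larger than all earlier indices. Choose a nondegenerate closed interval in $(0,2^{-j})$ that avoids the earlier supports and the finitely many points queried in the runs chosen so far. Obtain $f_{j+1}$ by adding a nonnegative smooth function of $C^j$ norm at most $2^{-j}$ that is positive exactly on the interior of this interval.

The limit $g=\lim_j f_j$ is $C^\infty$. It agrees with $f_j$ at every point that $R_{\nu_j}$ queries on $f_j$, so $R_{\nu_j}$ returns $\{0\}$ on $g$ for all $j$. However, the endpoints of the intervals tend to $0$ and carry the proximal normals $1$ and $-1$. Hence $N_S(0)=\mathbb R$, a contradiction. $\square$

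## 5 Conclusion

For constraints with Lipschitz gradients, the $n+1$ points used by Davis and Hare give an $O(\varepsilon)$ approximation whenever the active gradients generate the normal cone (Theorem 2.5). For analytic constraints, no qualification is needed (Theorem 3.11). In that class, any budget tending to infinity gives an error nearly proportional to that of the oracle, while no bounded budget guarantees even convergence.

The bounds are asymptotic for each fixed system of constraints. We give no way to certify from the data that the thresholds $d_0$ and $\varepsilon_0$ have been reached. The method of Section 2 uses only standard numerical routines, whereas that of Section 3 relies on quantifier elimination and is economical only in function evaluations. Finding a computationally efficient method with the guarantee of Theorem 3.11 is left open.
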